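\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\wh}{\widehat}
\newcommand{\estt}{\wh{\theta}_{T}}
\newcommand{\estr}{\wh{\rho}_{T}}
\newcommand{\estb}{\wh{b}_{T}}
\newcommand{\ts}{\theta^{*}}
\newcommand{\rs}{\rho^{*}}
\newcommand{\liml}{\overset{\mathcal{L}}{\longrightarrow}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title[A short proof for Ornstein-Uhlenbeck driven noise]
{A short proof of the limit theorems for Ornstein-Uhlenbeck driven by
Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bercu, Pro\"ia and Savy found the almost sure limits and the limiting
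distributions of two drift estimators for an Ornstein-Uhlenbeck process whose
noise is itself Ornstein-Uhlenbeck. We derive their theorems in full from a
closed formula for the second estimator and two applications of It\^o's formula,
without ergodic theory.
\end{abstract}

\maketitle

\section{INTRODUCTION AND MOTIVATION}

Replacing the Brownian noise in the model of Uhlenbeck and Ornstein \cite{OU30}
by a second Ornstein-Uhlenbeck process gives the system
\begin{equation}
\label{MOD}
\left\{
\begin{aligned}
\dd X_t &= \theta X_t \dd t + \dd V_t, \\
\dd V_t &= \rho V_t \dd t + \dd W_t,
\end{aligned}
\right.
\end{equation}
in which $\theta<0$, $\rho\leq 0$, $X_0=V_0=0$, and $(W_t)$ is a standard
Brownian motion. Bercu, Pro\"ia and Savy \cite{BPS} studied the usual estimator
$\estt$ of $\theta$, together with an estimator $\estr$ of $\rho$ built from the
residuals. They showed that both converge almost surely, that they are jointly
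asymptotically normal when $\rho<0$, and that $T\estr$ has a non-Gaussian limit
when $\rho=0$. Their proof goes through geometric ergodicity, a differential
system for the second moments, and a long expansion of $\estr$ into martingale
terms. For $\rho=0$, it also needs an almost sure lower bound on
$\int_0^T W_t^2\dd t$ and a rate of convergence for $\estt$. El Onsy, Es-Sebaiy
and Viens \cite{EEV} later treated fractional noise, for distinct nonzero
parameters, by means of the ergodic theorem and Malliavin calculus.

The aim of this note is to prove the same theorems, for all $\theta<0$ and
$\rho\leq0$, with none of these tools. When $\rho<0$, we show that $\estr$ is,
up to a negligible error, a fixed rational function of $\estt$ and of a simple
ratio $\estb$ which estimates $\theta\rho$. These two statistics are governed by
two It\^o identities, which yield both their limits and their fluctuations. The
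fluctuations are asymptotically independent, and the covariance matrix of
\cite{BPS} then comes from differentiating the rational function. When $\rho=0$,
the same identities show that the numerator of $\estr$ is negligible term by term
with respect to its denominator.

Several ingredients are borrowed. Equation \eqref{AR2} below, the decomposition
of $\estt$, and the use of Brownian scaling for $\rho=0$ are in \cite{BPS}, where
the last of these is credited to Feigin \cite{F79}. The two quadratic
functionals with which we work, and the asymptotic form of the denominator of
$\estr$, appear in \cite{EEV}. Our It\^o identities are the classical energy and
virial identities of a damped oscillator. See Lin and Lototsky \cite{LL} for
such integrations by parts in second-order autoregressions. Absorbing a
martingale into its own bracket is a familiar device in stochastic regression
\cite{LW82}. What we add is the reduction of $\estr$ to $(\estt,\estb)$ and the
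short proof that results from it.

Section \ref{SC-MLE} defines the estimators and gives the closed formula.
Section \ref{SC-MR} contains the three theorems and their proofs. Two elementary
lemmas, which depend on nothing in Section \ref{SC-MR}, are proved in Section
\ref{SC-TOOLS}. The Durbin-Watson test is recovered in Section \ref{SC-DW}.

\section{MAXIMUM LIKELIHOOD ESTIMATION}
\label{SC-MLE}

Throughout, we write $\ts=\theta+\rho<0$, $b=\theta\rho\geq 0$ and
\begin{equation*}
\Sigma_T=\int_0^T X_t\dd t, \qquad
S_T=\int_0^T X_t^2\dd t, \qquad
Q_T=\int_0^T \Sigma_t^2\dd t.
\end{equation*}
Since $V_t=X_t-\theta\Sigma_t$, the system \eqref{MOD} reduces to
\begin{equation}
\label{AR2}
\dd X_t=(\ts X_t-b\Sigma_t)\dd t+\dd W_t, \qquad \dd\Sigma_t=X_t\dd t.
\end{equation}
The estimators of \cite{BPS} are
\begin{equation}
\label{DEF}
\estt=\frac{X_T^2-T}{2S_T}
\qquad\text{and}\qquad
\estr=\frac{\wh V_T^2-T}{2\int_0^T\wh V_t^2\dd t},
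\end{equation}
where $\wh V_t=X_t-\estt\Sigma_t$ for $0\leq t\leq T$. The first one maximizes
the likelihood of the model with $\rho=0$, and the second applies the same
formula to the residuals. Almost surely, $Q_T$ and both denominators are
positive, for otherwise $X$ would be continuously differentiable on $[0,T]$.

Let us expand the squares in $\estr$. In the numerator we substitute
$X_T^2-T=2\estt S_T$, and in the denominator we use
$\int_0^T X_t\Sigma_t\dd t=\Sigma_T^2/2$. This gives the exact formula
\begin{equation}
\label{KEY}
\estr=\estt\,
\frac{S_T-X_T\Sigma_T+\frac12\estt\Sigma_T^2}
{S_T-\estt\Sigma_T^2+\estt^{\,2}Q_T}.
\end{equation}

\section{MAIN RESULTS}
\label{SC-MR}

The statements below are Theorems 3.1, 3.2 and 3.3 of \cite{BPS}. The symbols
$o$ and $O$ refer to almost sure behavior as $T\to\infty$. We begin with the
limits of the estimators.

\begin{thm}
\label{T-AS}
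For all $\theta<0$ and $\rho\leq0$, almost surely,
\begin{equation*}
\lim_{T\to\infty}\estt=\ts=\theta+\rho
\qquad\text{and}\qquad
\lim_{T\to\infty}\estr=\rs=
\frac{\theta\rho(\theta+\rho)}{(\theta+\rho)^2+\theta\rho}.
\end{equation*}
\end{thm}

\begin{proof}
Let $M_T=\int_0^T X_t\dd W_t$ and $N_T=\int_0^T\Sigma_t\dd W_t$. By \eqref{AR2},
It\^o's formula for $X_t^2$ and for $X_t\Sigma_t$ reads
\begin{align}
\label{ITO1}
X_T^2-T&=2\ts S_T+2M_T-b\Sigma_T^2,\\
\label{ITO2}
S_T-X_T\Sigma_T+\tfrac12\ts\Sigma_T^2&=bQ_T-N_T.
\end{align}
The brackets of $M$ and $N$ are $S$ and $Q$. Hence Lemmas \ref{L-LOG} and
\ref{L-MART}(i) below give
\begin{equation}
\label{SMALL}
X_T^2+b\Sigma_T^2=O(\log T), \qquad M_T=o(T+S_T), \qquad N_T=o(T+Q_T).
\end{equation}
Thus \eqref{ITO1} becomes $(2\ts+o(1))S_T=-(1+o(1))T$, that is,
\begin{equation}
\label{CVGS}
\lim_{T\to\infty}\frac{S_T}{T}=-\frac{1}{2\ts}\qquad\text{a.s.}
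\end{equation}
By \eqref{DEF}, it follows that $\estt\to\ts$ a.s.

Suppose that $\rho<0$. Then $b>0$, so $X_T\Sigma_T$ and $\Sigma_T^2$ are
$O(\log T)$, and \eqref{ITO2} becomes $(b+o(1))Q_T=S_T+o(T)$. Therefore
\begin{equation}
\label{CVGQ}
\lim_{T\to\infty}\frac{Q_T}{T}=-\frac{1}{2b\ts}\qquad\text{a.s.}
\end{equation}
and the ratio $\estb=S_T/Q_T$ tends to $b$ a.s. Dividing the numerator and the
denominator in \eqref{KEY} by $Q_T$, we get
\begin{equation}
\label{RED}
\estr=g(\estt,\estb)+O\Bigl(\frac{\log T}{T}\Bigr),
\qquad\text{where}\qquad g(x,y)=\frac{xy}{x^2+y}.
\end{equation}
In particular, $\estr\to g(\ts,b)=\rs$ a.s.

Suppose that $\rho=0$, so that $b=0$. By \eqref{ITO2} and \eqref{SMALL}, the
numerator of the fraction in \eqref{KEY} equals
\begin{equation*}
-N_T+\tfrac12(\estt-\ts)\Sigma_T^2=o\bigl(T+\Sigma_T^2+Q_T\bigr).
\end{equation*}
Since $S_T/T$, $-\estt$ and $\estt^{\,2}$ have positive limits, the denominator
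is eventually at least a positive constant times $T+\Sigma_T^2+Q_T$. Hence
$\estr\to0=\rs$ a.s.
\end{proof}

The identities \eqref{ITO1} and \eqref{ITO2} also give the fluctuations.

\begin{thm}
\label{T-AN}
Assume that $\rho<0$, and put $\kappa=(\ts)^2+b$. Then
\begin{equation*}
\sqrt T\begin{pmatrix}\estt-\ts\\ \estr-\rs\end{pmatrix}\liml\cN(0,\Gamma),
\qquad
\Gamma=\begin{pmatrix}\sigma_\theta^2&\ell\\ \ell&\sigma_\rho^2\end{pmatrix},
\end{equation*}
where
\begin{equation*}
\sigma_\theta^2=-2\ts,\qquad
\ell=\frac{2\rs\bigl((\ts)^2-b\bigr)}{\kappa},\qquad
\sigma_\rho^2=-\frac{2\rs\bigl((\ts)^6+b((\ts)^2-b)^2\bigr)}{\kappa^3}.
\end{equation*}
\end{thm}

\noindent
Expanding the square in $\sigma_\rho^2$ gives the expression printed in
\cite{BPS}.

\begin{proof}
Divide \eqref{ITO1} by $2S_T$ and \eqref{ITO2} by $Q_T$. In view of
\eqref{SMALL}, \eqref{CVGS} and \eqref{CVGQ},
\begin{equation*}
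\estt-\ts=\frac{M_T}{S_T}+O\Bigl(\frac{\log T}{T}\Bigr),
\qquad
\estb-b=-\frac{N_T}{Q_T}+O\Bigl(\frac{\log T}{T}\Bigr).
\end{equation*}
Let $\Delta=-2\ts\diag(1,b)$, which is the almost sure limit of
$\diag(T/S_T,T/Q_T)$. The mixed bracket
$\langle M,N\rangle_T=\Sigma_T^2/2$ is $o(T)$, so Lemma \ref{L-MART}(ii) shows
that $(M_T,-N_T)/\sqrt T$ converges in law to $\cN(0,\Delta^{-1})$. By Slutsky's
lemma,
\begin{equation}
\label{CLTB}
\sqrt T\begin{pmatrix}\estt-\ts\\ \estb-b\end{pmatrix}\liml\cN(0,\Delta).
\end{equation}
The partial derivatives of $g$ at $(\ts,b)$ are
\begin{equation*}
g_x=\frac{b\bigl(b-(\ts)^2\bigr)}{\kappa^2}
\qquad\text{and}\qquad
g_y=\frac{(\ts)^3}{\kappa^2}.
\end{equation*}
By \eqref{RED}, \eqref{CLTB} and the delta method, the announced convergence
holds with covariance matrix
\begin{equation*}
\begin{pmatrix}1&0\\ g_x&g_y\end{pmatrix}\Delta
\begin{pmatrix}1&g_x\\ 0&g_y\end{pmatrix}
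=-2\ts\begin{pmatrix}1&g_x\\ g_x&g_x^2+b\,g_y^2\end{pmatrix}.
\end{equation*}
This is $\Gamma$, because $\rs=\ts b/\kappa$.
\end{proof}

It remains to find the limiting distribution in the boundary case.

\begin{thm}
\label{T-AN0}
Assume that $\rho=0$, and let $(B_s)$ be a standard Brownian motion. Then
\begin{equation*}
T\estr\liml\cW=\frac{B_1^2-1}{2\int_0^1B_s^2\dd s}
=\frac{\int_0^1B_s\dd B_s}{\int_0^1B_s^2\dd s}.
\end{equation*}
\end{thm}

\begin{proof}
For $0\leq s\leq1$, set $Y^T_s=\wh V_{sT}/\sqrt T$ and $B^T_s=W_{sT}/\sqrt T$.
Each $B^T$ is a standard Brownian motion, and \eqref{DEF} says that
\begin{equation*}
T\estr=F(Y^T),\qquad\text{where}\qquad
F(f)=\frac{f(1)^2-1}{2\int_0^1f(s)^2\dd s}.
\end{equation*}
As $\rho=0$, we have $\theta\Sigma_t=X_t-W_t$, whence
$\wh V_t-W_t=(1-\estt/\theta)(X_t-W_t)$. Consequently,
\begin{equation*}
\|Y^T-B^T\|_\infty\leq\Bigl|1-\frac{\estt}{\theta}\Bigr|
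\Bigl(\frac{1}{\sqrt T}\sup_{t\leq T}|X_t|+\|B^T\|_\infty\Bigr),
\end{equation*}
which tends to zero in probability by Theorem \ref{T-AS} and Lemma \ref{L-LOG}.
Thus $Y^T$ converges in law to $B$ in $C([0,1])$. Since $F$ is continuous at
every $f\neq0$, we conclude that $F(Y^T)$ converges in law to $F(B)=\cW$.
\end{proof}

\section{SOME TECHNICAL TOOLS}
\label{SC-TOOLS}

Both lemmas rest on two textbook facts, for which we refer to Chapters V and II
of \cite{RY}. First, a real continuous local martingale $Z$ with $Z_0=0$ can be
written, possibly on an enlarged probability space, as
$Z_t=B_{\langle Z\rangle_t}$ with $B$ a standard Brownian motion. Second,
$B_u^2=O(u\log\log u)$ a.s. as $u\to\infty$.

\begin{lem}
\label{L-LOG}
For all $\theta<0$ and $\rho\leq0$,
\begin{equation*}
\sup_{t\leq T}\bigl(X_t^2+\rho^2\Sigma_t^2\bigr)=O(\log T)\qquad\text{a.s.}
\end{equation*}
In particular, $b\Sigma_T^2=O(\log T)$ a.s., since $b=0$ when $\rho=0$.
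\end{lem}

\begin{proof}
By \eqref{AR2}, the process $U_t=X_t-\rho\Sigma_t$ satisfies
$\dd U_t=\theta U_t\dd t+\dd W_t$. Following Doob \cite{D42}, we write
\begin{equation*}
U_t=e^{\theta t}\int_0^te^{-\theta s}\dd W_s=e^{\theta t}B_{\tau(t)},
\qquad \tau(t)=\frac{e^{-2\theta t}-1}{-2\theta}.
\end{equation*}
Hence $U_t^2=O(\log t)$ and, by continuity, $\sup_{t\leq T}U_t^2=O(\log T)$ a.s.
Solving $\dd\Sigma_t=(\rho\Sigma_t+U_t)\dd t$ gives
\begin{equation*}
|\rho\Sigma_t|=\Bigl|\int_0^t\rho e^{\rho(t-s)}U_s\dd s\Bigr|
\leq\sup_{s\leq t}|U_s|,
\end{equation*}
and the lemma follows since $X_t=U_t+\rho\Sigma_t$.
\end{proof}

The second lemma is the standard strong law and central limit theorem for
martingales, which are also used in \cite{BPS}. More general versions are in
\cite{L78} and \cite{VZ00}. We recall the usual proof for completeness.

\begin{lem}
\label{L-MART}
Let $Z$ be a continuous local martingale in $\mathbb{R}^d$ with $Z_0=0$.
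\begin{enumerate}
\item[(i)] If $d=1$, then $Z_T=o(T+\langle Z\rangle_T)$ a.s.
\item[(ii)] If $\langle Z\rangle_T/T$ converges a.s. to a deterministic matrix
$\Lambda$, then $Z_T/\sqrt T$ converges in law to $\cN(0,\Lambda)$.
\end{enumerate}
\end{lem}

\begin{proof}
By the Cram\'er-Wold device, we may take $d=1$ in (ii) as well. Write
$Z_T=B_{\langle Z\rangle_T}$. Almost surely, for every $\varepsilon>0$ there is a
finite $C_\varepsilon$ such that $|B_u|\leq C_\varepsilon+\varepsilon u$ for all
$u\geq0$, which gives (i). For (ii), Brownian scaling shows that for all
$\varepsilon,\delta>0$,
\begin{equation*}
\dP\Bigl(\frac{|Z_T-B_{\Lambda T}|}{\sqrt T}>\varepsilon\Bigr)
\leq\dP\Bigl(\Bigl|\frac{\langle Z\rangle_T}{T}-\Lambda\Bigr|>\delta\Bigr)
+\dP\Bigl(\sup_{\substack{u\geq0\\ |u-\Lambda|\leq\delta}}
|B_u-B_\Lambda|>\varepsilon\Bigr).
\end{equation*}
Let $T\to\infty$ and then $\delta\to0$, and note that $B_{\Lambda T}/\sqrt T$ has
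law $\cN(0,\Lambda)$.
\end{proof}

\section{A STATISTICAL TESTING PROCEDURE}
\label{SC-DW}

The continuous-time Durbin-Watson statistic of \cite{BPS} is
$\wh D_T=2(1-\estr)$. Since it is affine in $\estr$, the three theorems above
contain Theorem 5.1 of that paper.

\begin{cor}
Almost surely, $\wh D_T$ tends to $D^*=2(1-\rs)$. Moreover,
\begin{equation*}
\sqrt T\bigl(\wh D_T-D^*\bigr)\liml\cN(0,4\sigma_\rho^2)
\quad\text{if }\rho<0,
\qquad
T\bigl(\wh D_T-2\bigr)\liml-2\cW
\quad\text{if }\rho=0.
\end{equation*}
\end{cor}

Therefore, $T^2(\wh D_T-2)^2$ converges in law to $4\cW^2$ when $\rho=0$. When
$\rho<0$, it tends to infinity almost surely because $\rs\neq0$. This justifies
the test of \cite{BPS}, which rejects $\rho=0$ for large values of this
statistic.

Finally, the matrix $\Delta$ in \eqref{CLTB} is the asymptotic covariance stated
in Section 5 of \cite{BPS} for the maximum likelihood estimator of $(\ts,-b)$ in
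the full model \eqref{AR2}. Our proof shows that $\Gamma$ is the image of this
diagonal matrix under the change of parameters $(x,y)\mapsto(x,g(x,y))$.

\end{document}
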